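# The Exact Trade-off between Order and Width in Kolmogorov High Order Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what is lost when the $(p+1)^d$ tensor-product basis functions of a high order deep neural network (HOrderDNN) are replaced by the $d(p+1)$ univariate ones of its Kolmogorov variant (K-HOrderDNN). We compare sums of $m$ channels $g(P(x))$, where each $P$ is a polynomial of order $p$ supplied by either layer and each $g$ is an arbitrary continuous function. For targets of smoothness $s$ and errors in $L_r$, $r<\infty$, both layers have the exact approximation order
$$\big(p\,m^{1/(d-1)}\big)^{-s},$$
uniformly in $p\ge1$ and $m\ge m_0(d,s)$. In the uniform norm the same holds up to a power of $\log p$. Thus the tensor-product layer gains only a constant in $L_r$, and $m$ channels of order $p$ are worth $mp^{d-1}$ ridge functions. For outer functions of $\ell<d$ variables, $d-1$ becomes $d-\ell$. The case $p=1$ gives the known rates for ridge functions.

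**AMS subject classifications:** 41A25, 41A30, 41A63, 68T07

**Key words:** Kolmogorov superposition, high order neural network, ridge function, lower bound.

## 1 Introduction

Neural solvers for partial differential equations, such as physics-informed networks [3], have difficulty with oscillatory solutions. Chang et al. [2] responded with HOrderDNN, which passes the input through a basis of the polynomials of degree at most $p$ in each variable. That basis has $(p+1)^d$ elements. Guided by the Kolmogorov superposition theorem (KST) [4], Zhang et al. [1] kept only the univariate basis functions and obtained K-HOrderDNN, which remains usable in high dimensions.

The analysis in [1] follows Lai and Shen [5]. It gives the error $O(n^{-1}+p^{-\log_{10}2})$, where $n$ is the number of knots of an outer spline, for targets whose KST outer function is Lipschitz. This hypothesis is not a smoothness condition on the target, and the bound does not compare the two polynomial layers. Sharp results for smoothness classes are available at order one. Maiorov [6] found the rate $m^{-s/(d-1)}$ for sums of $m$ ridge functions, and Geuchen et al. [8] found $m^{-s/(d-\ell)}$ for $\ell$-variate ridge functions. At the other extreme, the KST shows that $2d+1$ terms suffice when $p\to\infty$.

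In this paper we determine the rate between these extremes, for both layers. The findings are as follows.

1. With the full tensor-product layer and arbitrary $\ell$-variate outer functions, the worst-case error is at least $c(p\,m^{1/(d-\ell)})^{-s}$ for all $p$ and $m$, even in $L_1$ (Theorem 1). The bound also holds for the clipped inner functions used in [1] (Theorem 3).

2. The univariate layer attains this order in every $L_r$, $r<\infty$, once $m\ge m_0(d,s)$. Six univariate polynomials, shared by all coordinates and independent of the target, are enough (Theorem 2).

3. Consequently, for either layer, all functions of frequency $\omega$ can be resolved precisely when $mp^{d-\ell}\gtrsim\omega^{d-\ell}$ (Corollary 1).

Section 2 defines the approximation classes, and Section 3 states and proves the bounds. Section 4 compares them with earlier work and gives their limitations. Section 5 concludes. Two proofs are placed in the appendices.

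## 2 Methodology

### 2.1 Review of HOrderDNN and K-HOrderDNN

Let $\Omega=[0,1]^d$ with $d\ge2$. A linear read-out of the HOrderDNN layer is an element of $Q_p$, the space of polynomials of degree at most $p$ in each variable. A linear read-out of the univariate layer of K-HOrderDNN is an element of
$$A_p=\{L_1(x_1)+\dots+L_d(x_d):\ \deg L_i\le p\}\subset Q_p.$$
The ReLU class $\mathcal K^\sigma_{p,n}$ analysed in [1] consists of the functions
$$\sum_{q=0}^{2d}S\Big(\sum_{i=1}^d\lambda_i\widetilde L_q(x_i)\Big),\qquad \widetilde L=\min\{\max\{L,0\},1\},$$
where $\deg L_q\le p$, $0<\lambda_i\le1$, and $S$ is a linear spline with $n$ knots.

### 2.2 The approximation classes

To isolate the effect of the polynomial layer we leave the outer functions unrestricted, as the KST does. Fix $1\le\ell<d$ and put $D=d-\ell$. Define
$$\mathcal T_{p,m}=\Big\{\sum_{q=1}^m g_q(P_{q,1},\dots,P_{q,\ell}):\ P_{q,j}\in Q_p,\ g_q\in C(\mathbb R^\ell)\Big\},$$
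and define $\mathcal A_{p,m}\subset\mathcal T_{p,m}$ by requiring $P_{q,j}\in A_p$. Each summand is called a *channel*, and $m$ is the *width*. Kolmogorov superpositions correspond to $\ell=1$.

For an integer $s\ge1$, let $\mathcal B^s$ be the set of $f\in C^s(\mathbb R^d)$ with $|\partial^\alpha f|\le1$ for all $|\alpha|\le s$. For a class $\mathcal M$, put
$$E_r(\mathcal M)=\sup_{f\in\mathcal B^s}\ \inf_{F\in\mathcal M}\|f-F\|_{L_r(\Omega)}.$$
Both inner and outer functions may depend on $f$. The positive constants $c,C$ depend only on $d$ and $s$, and $C_r$ also depends on $r$.

## 3 Theoretical analysis

We rely on two classical results.

**Lemma 1** (Jackson's theorem, see [12]). *For each $k\ge1$ there is a bounded linear operator $\Pi_k$ from $C([-1,1]^D)$ to the polynomials of degree less than $k$ in each variable such that $\|G-\Pi_kG\|_\infty\le Ck^{-s}\|G\|_{C^s}$.*

**Lemma 2** (Warren [11]). *Given $M\ge n$ real polynomials of degree at most $k$ in $n$ variables, the set where none of them vanishes has at most $2(4ekM/n)^n$ connected components.*

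### 3.1 The lower bound

The main point is that the moments of a channel up to degree $N\ge p$ lie in a space of dimension $O(p^{D}N^\ell)$, whatever its outer function is.

Put $\bar p=dp$ and $H(x)=\sum_i x_i^{2\bar p}/(2\bar p)$. We call
$$P=(H+P_1,P_2,\dots,P_\ell),\qquad P_j\in Q_p,$$
a *normalized* inner map. Let $\theta\in\mathbb R^{\ell(p+1)^d}$ list the coefficients of $P_1,\dots,P_\ell$.

**Lemma 3.** *For each $k\ge1$ there are at most $(2\bar p+1)^d(k+1)^\ell$ vectors, with entries polynomial of degree at most $k$ in $\theta$, whose span contains*
$$\Big(\int_\Omega x^a\,g(P(x))\,dx\Big)_{|a|\le k\bar p}$$
*for every normalized $P$ and every $g\in C(\mathbb R^\ell)$.*

*Proof.* The exponentials $g(z)=e^{t\cdot z}$ with $t_1\ne0$ span a dense subspace of $C(P(\Omega))$, so it suffices to treat them. Write
$$\mu_a=\int_\Omega x^ae^{t\cdot P}dx,\qquad \tau=(1/t_1,\ t_2/t_1,\dots,t_\ell/t_1).$$
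Suppose that $a_i>2\bar p$. Let $\mathbf e_i$ be the $i$-th unit vector and $V=x^{a-(2\bar p+1)\mathbf e_i}\,x_i(1-x_i)$. Then $\int_\Omega\partial_i(Ve^{t\cdot P})\,dx=0$ and $V\partial_iH=x^{a-\mathbf e_i}-x^a$. Dividing by $t_1$ gives
$$\mu_a=\mu_{a-\mathbf e_i}+\int_\Omega\Big[\tau_1\partial_iV+V\partial_i(P_1+\tau_2P_2+\dots+\tau_\ell P_\ell)\Big]e^{t\cdot P}dx.\tag{3.1}$$
The bracket has degree at most $|a|-\bar p$ in $x$, and degree at most one in each of $\theta$ and $\tau$. By induction on $|a|$,
$$\mu_a=\sum_{b\in\{0,\dots,2\bar p\}^d}c_{a,b}(\theta,\tau)\,\mu_b,$$
where the $c_{a,b}$ are fixed polynomials of degree at most $|a|/\bar p$ in each of $\theta$ and $\tau$. For $|a|\le k\bar p$, expand $c_{a,b}=\sum_{|\beta|\le k}c_{a,b,\beta}(\theta)\tau^\beta$. The vectors $(c_{a,b,\beta}(\theta))_a$, indexed by $(b,\beta)$, have the required properties. ∎

A direct use of Lemma 2 would now lose a logarithm. The next lemma avoids this by charging the degree only to the nonlinear parameters.

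**Lemma 4.** *Let $F_1,\dots,F_M$ be polynomials in $(\alpha,\theta)\in\mathbb R^R\times\mathbb R^K$, linear and homogeneous in $\alpha$ and of degree at most $k$ in $\theta$. If $R+K\le M$, the number of vectors in $\{\pm1\}^M$ that occur as their signs is at most*
$$2\Big(\frac{24eM}{R+K}\Big)^{R+K}k^K.$$

*Proof.* By homogeneity, each such vector is attained with $\alpha\in(-1,1)^R$. Substitute $\alpha_i=T_k(\alpha_i')$, where $T_k$ is the Chebyshev polynomial, and adjoin the $2R$ polynomials $T_k(\alpha_i')\pm1$. Each $\alpha\in(-1,1)^R$ has $k^R$ preimages, and the zero sets of the adjoined polynomials separate them. So each sign vector accounts for at least $k^R$ components. Apply Lemma 2 to these at most $3M$ polynomials of degree at most $2k$, and divide by $k^R$. ∎

**Theorem 1.** *For all $p,m\ge1$,*
$$E_1(\mathcal T_{p,m})\ge c\,\big(p\,m^{1/(d-\ell)}\big)^{-s}.$$

*Proof.* Let $N=\lceil C_2\,p\,m^{1/D}\rceil$, with $C_2\ge1$ to be chosen, and let $M=N^d$. Take a smooth function $0\le\phi\le1$, supported in $(0,1)^d$ and equal to $1$ on $[\frac14,\frac34]^d$. For $\varepsilon\in\{\pm1\}^M$, put
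$$f_\varepsilon(x)=\sum_{j\in\{0,\dots,N-1\}^d}\varepsilon_j\,\phi(Nx-j).$$
Since $cN^{-s}f_\varepsilon\in\mathcal B^s$, it suffices to find $\varepsilon$ such that
$$\|f_\varepsilon-F\|_{L_1}\ge c\quad\text{for all }F\in\mathcal T_{p,m}.\tag{3.2}$$
As $h\to0$, the function $g(h(H+P_1/h),P_2,\dots,P_\ell)$ converges uniformly to $g(P_1,\dots,P_\ell)$. It is therefore enough to prove (3.2) for sums $F$ of $m$ channels with normalized inner maps.

**Step 1: Test polynomials.** Let $n$ be the odd number among $C_1N$ and $C_1N+1$, where $C_1\ge4$ is an integer. Put $U(t)=(T_n(t)/(nt))^2$. Since $|T_n(t)|=|\sin(n\arcsin t)|$, we have
$$0\le U(t)\le\min\{1,(nt)^{-2}\}\ \ (|t|\le1),\qquad U(t)\ge4/\pi^2\ \ (|t|\le1/n).$$
Let $U_j(x)=\prod_iU(x_i-(j_i+\frac12)/N)$. Its total degree is at most $2dC_1N$, and $\sum_jU_j\le C$ on $\Omega$.

On the cube of side $1/(2N)$ about its centre, $U_j$ has integral at least $(8/(\pi^2n))^d$, and $f_\varepsilon=\varepsilon_j$ there. On the rest of $\Omega$ its integral is at most $d(8N/n^2)(4/n)^{d-1}$. Fixing $C_1=C_1(d)$ large, we obtain
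$$\varepsilon_j\int_\Omega f_\varepsilon U_j\,dx\ge cN^{-d}.\tag{3.3}$$

**Step 2: Counting signs.** Apply Lemma 3 to each channel with $k=\lceil2C_1N/p\rceil$. The numbers $\int FU_j$ are then values of polynomials as in Lemma 4. We count zero as positive, which costs one more linear parameter, added to every polynomial. Thus
$$R\le m(2\bar p+1)^d(k+1)^\ell+1,\qquad K=m\ell(p+1)^d.$$
Since $N\ge p$,
$$R+Kk\le Cmp^DN^\ell\le\delta M,\qquad \delta=C/C_2.\tag{3.4}$$
By Lemma 4 and $k^K\le e^{Kk}$, the vectors $(\int FU_j)_j$ have at most $2(24e/\delta)^{\delta M}e^{\delta M}$ sign patterns. This is less than $e^{M/8}$ when $C_2$ is large.

**Step 3: Choice of the target.** By Hoeffding's inequality, a uniformly random $\varepsilon$ agrees with a given pattern in at least $3M/4$ places with probability at most $e^{-M/8}$. Hence some $\varepsilon$ differs from every pattern in at least $M/4$ places. For this $\varepsilon$ and every $F$, (3.3) gives
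$$C\|f_\varepsilon-F\|_{L_1}\ge\sum_j\Big|\int_\Omega(f_\varepsilon-F)U_j\,dx\Big|\ge\frac M4\,cN^{-d}.$$
This proves (3.2). ∎

Theorem 1 covers in particular every network with one hidden layer of $m$ neurons on top of the tensor-product layer, with any continuous activation and any weights.

### 3.2 The upper bound

A finite set $\Lambda\subset\mathbb N_0^J$ is *lower* if $\beta\in\Lambda$ whenever $0\le\beta\le\alpha\in\Lambda$.

**Lemma 5.** *Let $\Lambda$ be lower, let $v_1,\dots,v_J,Z_1,\dots,Z_\ell\in A_p$, and let $g_\alpha\in C(\mathbb R^\ell)$. Then $\sum_{\alpha\in\Lambda}v^\alpha g_\alpha(Z)$ lies in the uniform closure of $\mathcal A_{p,|\Lambda|}$.*

*Proof.* By density we may assume that $g_\alpha=\partial_1^{|\alpha|}G_\alpha$ with $G_\alpha$ a polynomial. Then
$$v^\alpha g_\alpha(Z)=\partial_\beta^\alpha\,G_\alpha(Z_1+\beta\cdot v,Z_2,\dots,Z_\ell)\big|_{\beta=0}.$$
Replace these derivatives by forward differences with step $h\to0$. Only values $\beta\in h\Lambda$ occur, and the terms with the same $\beta$ form one channel. ∎

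We shall encode the cells of a grid by polynomial staircases. A few steps must be very high, and a polynomial needs more room to climb them. We therefore use a graded mesh in which long cells are rare.

Let $n\ge4$, and let $v_2(b)$ be the exponent of $2$ in $b$. For $1\le a\le n$, put
$$\nu_a=\max_{1\le b\le n}\{1+v_2(b)-2\log_2(1+|a-b|)\}.$$
Then
$$1+v_2(a)\le\nu_a\le\log_2(2n),\qquad|\nu_a-\nu_b|\le2\log_2(1+|a-b|),\tag{3.5}$$
$$\sum_a2^{3\nu_a/4}\le\sum_b2^{3(1+v_2(b))/4}\sum_a(1+|a-b|)^{-3/2}\le Cn.\tag{3.6}$$
With a constant $\Gamma\ge1$, set $t_0=0$, $t_a=t_{a-1}+\Gamma\nu_a^2$ and $I_a=[t_{a-1},t_a]$. Let $\rho$ be the continuous function that satisfies $\rho(t_a)=a$, is linear on each $I_a$, and is constant on each side of $[0,t_n]$.

We use two shifted grids, indexed by $\varepsilon=\pm1$. The *label* $a_\varepsilon(t)$ is the integer nearest to $\rho(t)-\varepsilon/4$, with ties broken arbitrarily. Put
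$$\delta_\varepsilon(t)=|\rho(t)-\varepsilon/4-a_\varepsilon(t)|,$$
so that $\delta_++\delta_-=\frac12$. Finally, if $a=\sum_ja^{(j)}2^j$ in binary, let $\gamma(a)=\sum_ja^{(j)}3^{dj}$.

**Lemma 6.** *There is $\Gamma=\Gamma(d,s)$ such that for every $n\ge4$ there are polynomials $S_\pm,u_\pm,w_\pm$ of degree at most $Cn$, with $w_++w_-=1$, that satisfy the following for $t\in I_b$ and $1\le j\le s$.*

*(i) $\big||u_\varepsilon(t)|-\delta_\varepsilon(t)\big|\le0.01$, $\ -1\le w_\varepsilon(t)\le2$, and $|u_\varepsilon^{(j)}(t)|+|w_\varepsilon^{(j)}(t)|\le C$.*

*(ii) If $\delta_\varepsilon(t)\ge0.3$, then $|w_\varepsilon(t)|\le3^{-ds\nu_b}$.*

*(iii) $|S_\varepsilon(t)-\gamma(a_\varepsilon(t))|\le2\cdot3^{d\nu_b}$.*

*(iv) If $\delta_\varepsilon(t)\le0.4$ and $0<a_\varepsilon(t)<n$, then*
$$|S_\varepsilon(t)-\gamma(a_\varepsilon(t))|\le\frac{3^{-d}}{10},\qquad|S_\varepsilon^{(j)}(t)|\le\frac1{100\Gamma\nu_b^2},\qquad|u_\varepsilon'(t)|\ge\frac1{20\Gamma\nu_b^2}.$$

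The proof is in Appendix A.

**Theorem 2.** *There is $m_0=m_0(d,s)$ such that for all $p\ge1$, $m\ge m_0$ and $1\le r<\infty$,*
$$E_r(\mathcal A_{p,m})\le C_r\big(p\,m^{1/(d-\ell)}\big)^{-s},\qquad E_\infty(\mathcal A_{p,m})\le C(\log 2p)^C\big(p\,m^{1/(d-\ell)}\big)^{-s}.$$
*All inner functions can be taken to be affine combinations of $h_j(x_i)$, $1\le j\le6$, $1\le i\le d$, where the polynomials $h_1,\dots,h_6$ depend only on $p,d,s$.*

*Proof.* By Lemma 5, with $v=(x_1,\dots,x_D)$ and $Z=(x_{D+1},\dots,x_d)$, every polynomial of degree less than $k$ in each variable lies in the closure of $\mathcal A_{1,k^D}$. Jackson's theorem therefore gives the result for bounded $p$.

For larger $p$, choose $n\asymp p$ so that the polynomials of Lemma 6 have degree at most $p$. Rescale $\Omega$ to $\Omega'=[t_1,t_{n-1}]^d$, whose side is comparable to $n$ by (3.6). The target now satisfies $|\partial^\alpha f|\le Cn^{-s}$ for $|\alpha|=s$. For $x\in[0,t_n]^d$, choose $b_i$ with $x_i\in I_{b_i}$ and put $\nu(x)=\max_i\nu_{b_i}$.

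For each $k=2^J$ we shall construct $F$ in the closure of $\mathcal A_{p,Ck^D}$ with
$$|f(x)-F(x)|\le C(nk)^{-s}\nu(x)^C,\qquad x\in\Omega'.\tag{3.7}$$
By (3.6), each power of $\nu$ has bounded mean on $\Omega'$. By (3.5), $\nu\le\log_2(2n)$. So (3.7), with the largest $k$ such that $Ck^D\le m$, proves both estimates.

**Step 1: Encoding and decoding the cells.** For $\varepsilon\in\{\pm1\}^d$ and $a\in\{1,\dots,n-1\}^d$, define
$$P_\varepsilon(x)=\sum_{i=1}^d3^{d-i}S_{\varepsilon_i}(x_i)+\tfrac12u_{\varepsilon_d}(x_d),\qquad z_a=\sum_{i=1}^d3^{d-i}\gamma(a_i),$$
$$B_{\varepsilon,a}=\{x:\ |\rho(x_i)-\varepsilon_i/4-a_i|<0.4\text{ for all }i\}.$$
By (i) and (iv), $|P_\varepsilon-z_a|<\frac13$ on the box $B_{\varepsilon,a}$.

The ternary digits of the integer $z_a$ are the interleaved binary digits of $a_1,\dots,a_d$. If the highest digit in which $z_a$ and $z_{a'}$ differ has position $j$, then $|z_a-z_{a'}|>3^j/2$ and $|a-a'|_\infty<2^{j+1}$. Hence
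$$|a-a'|_\infty\le4|z_a-z_{a'}|.\tag{3.8}$$
Choose a continuous partition of unity $\{\eta_a\}$ on $\mathbb R$ such that $\eta_a(z)\neq0$ only if $|z-z_a|<\min_{a'}|z-z_{a'}|+\frac13$. Then $\eta_a(z)=1$ for $|z-z_a|<\frac13$. Let $f_a$ be the Taylor polynomial of $f$ of degree $s-1$ at $(t_{a_1},\dots,t_{a_d})$, and put
$$\Theta_\varepsilon(x)=\sum_a\eta_a(P_\varepsilon(x))\,f_a(x).$$
In particular $\Theta_\varepsilon=f_a$ on $B_{\varepsilon,a}$.

Fix $x\in\Omega'$. Its labels $a_i=a_{\varepsilon_i}(x_i)$ lie in $\{1,\dots,n-1\}$. Let $\nu^*$ be the largest $\nu_{b_i}$ over those $i$ with $\delta_{\varepsilon_i}(x_i)\ge0.4$, and let $\nu^*=0$ if there are none. By (iii) and (iv), $|P_\varepsilon(x)-z_a|\le C3^{d\nu^*}$.

If $\eta_{a'}(P_\varepsilon(x))\ne0$, then (3.8) gives $|a-a'|_\infty\le C3^{d\nu^*}$. By (3.5), every index $b$ within $C3^{d\nu^*}$ of $b_i$ has $\nu_b\le C\nu(x)$. Therefore
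$$|x_i-t_{a_i'}|\le C3^{d\nu^*}\nu(x)^2,\qquad\text{and}\qquad\nu\le C\nu(x)\ \text{ on }B_{\varepsilon,a'}.\tag{3.9}$$
Taylor's theorem now yields
$$|f(x)-\Theta_\varepsilon(x)|\le Cn^{-s}\,3^{ds\nu^*}\nu(x)^{2s}.\tag{3.10}$$

**Step 2: Joining the grids.** Fix a smooth $\psi$ with $\psi(y)=0$ for $y\le\frac13$ and $\psi(y)+\psi(1-y)=1$. The function $(\psi(y)-y)/(y(1-y))$ is smooth. Applying Jackson's theorem to it, we find a polynomial $\psi_k$ of degree at most $k^{1/d}+2$ with
$$|\psi_k(y)-\psi(y)|\le Ck^{-s}|y(1-y)|,\qquad -1\le y\le2.$$
After averaging $\psi_k(y)$ with $1-\psi_k(1-y)$, we also have $\psi_k(y)+\psi_k(1-y)=1$. Put
$$\chi_\varepsilon=\prod_i\psi(w_{\varepsilon_i}(x_i)),\qquad W_\varepsilon=\prod_i\psi_k(w_{\varepsilon_i}(x_i)).$$
Each family sums to one over $\varepsilon$. Moreover,
$$|W_\varepsilon-\chi_\varepsilon|\le Ck^{-s}3^{-ds\nu^*}.$$
This is clear if $\nu^*=0$. If $\nu^*>0$, then (ii) shows that $\chi_\varepsilon=0$ and that one factor of $W_\varepsilon$ obeys this bound.

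Set $F_0=\sum_\varepsilon W_\varepsilon\Theta_\varepsilon$ and $\varphi_\varepsilon=\chi_\varepsilon(f-\Theta_\varepsilon)$. By (3.10),
$$\Big|f-F_0-\sum_\varepsilon\varphi_\varepsilon\Big|=\Big|\sum_\varepsilon(W_\varepsilon-\chi_\varepsilon)(f-\Theta_\varepsilon)\Big|\le C(nk)^{-s}\nu^{2s}.\tag{3.11}$$
Each $W_\varepsilon\Theta_\varepsilon$ is a polynomial in the $2d$ functions $w_{\varepsilon_i}(x_i)$ and $x_i$, with coefficients that are continuous functions of $P_\varepsilon$. By Lemma 5 it needs at most $(k^{1/d}+3)^ds^d\le Ck$ channels.

**Step 3: New coordinates for the remainder.** Fix $\varepsilon$ and write $y_i=u_{\varepsilon_i}(x_i)$. On $B_{\varepsilon,a}$ we have $\varphi_\varepsilon=\chi_\varepsilon(f-f_a)$. Its derivatives of order at most $s$ are bounded by $Cn^{-s}\nu^{2s}$. It vanishes unless all $\delta_{\varepsilon_i}(x_i)<0.3$, so it has compact support in the box, and $|y_i|\le0.31$ on that support.

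By (iv), the functions $u_{\varepsilon_i}$ and $Y=S_{\varepsilon_d}+\frac12u_{\varepsilon_d}$ have derivatives of modulus at least $c\nu^{-2}$ on the corresponding sides of the box. So $x\mapsto(y_1,\dots,y_{d-1},P_\varepsilon)$ is a diffeomorphism of $B_{\varepsilon,a}$ onto an open subset of the slab $\{|z-z_a|<\frac13\}$. Its inverse is
$$x_i=u_{\varepsilon_i}^{-1}(y_i)\quad(i<d),\qquad x_d=Y^{-1}\Big(z-\sum_{i<d}3^{d-i}S_{\varepsilon_i}(x_i)\Big),$$
whose derivatives of orders $1,\dots,s$ are bounded by $C\nu^C$.

The slabs are disjoint. Transporting $\varphi_\varepsilon$ from every box and extending by zero therefore defines $G\in C_c^s(\mathbb R^d)$. By (3.9),
$$\|G(\cdot,P_\varepsilon(x))\|_{C^s(\mathbb R^{d-1})}\le\mu(x):=Cn^{-s}\nu(x)^C,\qquad x\in\Omega'.$$
Let $\zeta$ be smooth, equal to $1$ on $[-0.31,0.31]$ and to $0$ outside $(-0.39,0.39)$. Then
$$\varphi_\varepsilon=\zeta(y_d)\,G(y_1,\dots,y_{d-1},P_\varepsilon)\quad\text{on }\Omega'.\tag{3.12}$$
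Inside a box this holds by construction. Outside all boxes some $|y_i|\ge0.39$, and both sides vanish.

**Step 4: Approximating the remainder.** Apply Lemma 1 in the variables $y_1,\dots,y_D$. Put $G_0=\Pi_1G$ and $G_j=(\Pi_{2^j}-\Pi_{2^{j-1}})G$ for $j\ge1$. These are polynomials in $y_1,\dots,y_D$, with coefficients continuous in the remaining $\ell$ arguments $Z=(P_\varepsilon,y_{D+1},\dots,y_{d-1})$. At the point corresponding to $x$, we have $|G_j|\le C2^{-js}\mu(x)$.

Choose polynomials $\zeta_j$ of degree at most $2^{(J-j)/2}$ with $|\zeta-\zeta_j|\le C2^{-(J-j)(s+1)}$ on $[-1,1]$. Set
$$F_\varepsilon=\sum_{j=0}^J\zeta_j(y_d)\,G_j(y_1,\dots,y_{d-1},P_\varepsilon).$$
By (3.12),
$$|\varphi_\varepsilon-F_\varepsilon|\le C\mu\Big(2^{-Js}+\sum_{j=0}^J2^{-js}2^{-(J-j)(s+1)}\Big)\le Ck^{-s}\mu.$$
The exponents of $(y_1,\dots,y_D,y_d)$ in $F_\varepsilon$ lie in a lower set of size at most
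$$\sum_{j=0}^J2^{jD}\big(2^{(J-j)/2}+1\big)\le Ck^D.$$
By Lemma 5 and (3.11), $F=F_0+\sum_\varepsilon F_\varepsilon$ needs at most $Ck^D$ channels and satisfies (3.7). The only univariate inner polynomials used are $t,S_+,S_-,u_+,u_-,w_+$ and constants. ∎

Theorems 1 and 2 together give, for $p\ge1$, $m\ge m_0$ and $1\le r<\infty$,
$$E_r(\mathcal A_{p,m})\asymp E_r(\mathcal T_{p,m})\asymp\big(mp^{d-\ell}\big)^{-s/(d-\ell)}.$$
The construction also has the weight-sharing pattern of K-HOrderDNN: one univariate map is applied to every coordinate and is followed by a linear layer. Its six outputs fit within the $2d+1$ provided in [1] when $d\ge3$.

### 3.3 High frequencies and clipped inner functions

Let $\mathcal F_\omega$ be the set of $1$-periodic trigonometric polynomials $f$ of degree at most $\omega\ge1$ in each variable with $\|f\|_\infty\le1$.

**Corollary 1.** *If $m\ge m_0$, every $f\in\mathcal F_\omega$ is within $C(\omega/(p\,m^{1/D}))^s$ of $\mathcal A_{p,m}$ in $L_2$. If $\omega\ge Cp\,m^{1/D}$, some $f\in\mathcal F_\omega$ has $L_1$ distance at least $c$ from $\mathcal T_{p,m}$.*

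*Proof.* Bernstein's inequality gives $(2\pi\omega)^{-s}f\in\mathcal B^s$, so the first claim follows from Theorem 2. The function $f_\varepsilon$ in (3.2) extends periodically with Lipschitz constant $CN$. Its convolution with the nonnegative Jackson kernel of degree at most $\omega$ lies in $\mathcal F_\omega$ and differs from it by at most $CN/\omega$. This gives the second claim. ∎

Clipped polynomials can be arbitrarily steep, so one might expect them to evade Theorem 1. The next theorem, proved in Appendix B, shows that they do not.

**Theorem 3.** *Let $\widetilde{\mathcal A}_{p,m}$ consist of the sums $\sum_{q=1}^mg_q(\sum_i\lambda_{q,i}\widetilde L_{q,i}(x_i))$ with $g_q\in C(\mathbb R)$, $\lambda_{q,i}>0$ and $\deg L_{q,i}\le p$. Then*
$$E_1(\widetilde{\mathcal A}_{p,m})\ge c\big(p\,m^{1/(d-1)}\big)^{-s}.$$
*In particular, $E_1(\mathcal K^\sigma_{p,n})\ge cp^{-s}$ for every number of knots $n$.*

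## 4 Discussion

The closest earlier results are those of Maiorov [6] and Geuchen et al. [8], which treat $p=1$ on the ball. Maiorov [7] also obtained the rate $m^{-s/(d-1)}$ for radial functions, a special family of order two. We know of no earlier sharp result in which the order varies. For a fixed number of terms, Vitushkin and Henkin [9] showed that superpositions with fixed $C^1$ inner functions are nowhere dense among the continuous functions on a plane domain. Theorem 1 is a quantitative counterpart in every dimension, for polynomial inner functions that may depend on the target. Song et al. [10] obtained the uniform error $O(m^{-\alpha})$ for $\alpha$-Hölder targets, $\alpha\le1$, using $C^2$ inner functions whose number of pieces is tied to $m$.

Several ingredients of the proofs are borrowed. Counting the sign patterns of polynomial moments follows [6, 8, 11]. Those ridge function proofs use the linearity of the inner maps, and Lemma 3 takes its place here. The reduction (3.1) is modelled on the finite generation of Brieskorn and Petrov modules of Abelian integrals [13]. Shifted grids go back to Kolmogorov [4], digit interleaving was used for superpositions by Schmidt-Hieber [15], and differentiation with respect to weights appears in Mhaskar [14].

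The results have limitations. In the uniform norm, the bounds differ by a power of $\log p$. The threshold $m_0$ produced by the proof grows at least exponentially in $d$, so we do not prove that $p^{-s}$ is attained with exactly $2d+1$ channels. Theorem 2 does not bound the size of the networks that realize the outer functions. Finally, the lower bounds do not cover deep inner subnetworks or an outer network that mixes all channels, so they do not conflict with the experiments in [1].

## 5 Conclusion

We have found the joint approximation order, in the polynomial order $p$ and the width $m$, of superpositions with unrestricted outer functions. In $L_r$, $r<\infty$, and above a fixed width, the univariate layer of K-HOrderDNN is as good as the tensor-product layer up to a constant. For either layer, doubling the order is comparable to multiplying the width by $2^{d-\ell}$. It remains to find the least admissible $m_0$, and to decide whether the two layers are also equivalent in the uniform norm.

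## References

[1] Y. Zhang, K. Li, Z. Chang, X. Liu, Y. Huang, X. Xiang, A Kolmogorov high order deep neural network for high frequency partial differential equations in high dimensions, arXiv:2502.01938.

[2] Z. Chang, K. Li, X. Zou, X. Xiang, High order deep neural network for solving high frequency partial differential equations, Commun. Comput. Phys. 31 (2022).

[3] M. Raissi, P. Perdikaris, G. E. Karniadakis, Physics-informed neural networks, J. Comput. Phys. 378 (2019).

[4] A. N. Kolmogorov, On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition, Dokl. Akad. Nauk SSSR 114 (1957).

[5] M.-J. Lai, Z. Shen, The Kolmogorov superposition theorem can break the curse of dimensionality when approximating high dimensional functions, arXiv:2112.09963.

[6] V. E. Maiorov, On best approximation by ridge functions, J. Approx. Theory 99 (1999).

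[7] V. E. Maiorov, On best approximation of classes by radial functions, J. Approx. Theory 120 (2003).

[8] P. Geuchen, P. Salanevich, O. Schavemaker, F. Voigtlaender, On best approximation by multivariate ridge functions with applications to generalized translation networks, arXiv:2412.08453.

[9] A. G. Vitushkin, G. M. Henkin, Linear superpositions of functions, Russian Math. Surveys 22 (1967).

[10] L. Song, Z. Cheng, J. D. Toscano, L.-L. Wang, Explicit construction of approximate Kolmogorov superpositions with $C^2$ smoothness, arXiv:2508.04392.

[11] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968).

[12] A. F. Timan, Theory of Approximation of Functions of a Real Variable, Pergamon, 1963.

[13] L. Gavrilov, Petrov modules and zeros of Abelian integrals, Bull. Sci. Math. 122 (1998).

[14] H. N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, Neural Comput. 8 (1996).

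[15] J. Schmidt-Hieber, The Kolmogorov–Arnold representation theorem revisited, Neural Networks 137 (2021).

[16] A. E. Ingham, A note on Fourier transforms, J. London Math. Soc. 9 (1934).

## Appendix A. Proof of Lemma 6

**Step 1: A kernel.** Following Ingham [16], let
$$\kappa(z)=c_0\prod_{j\ge1}\Big(\frac{\sin(z/j^2)}{z/j^2}\Big)^2.$$
This function is entire and nonnegative on $\mathbb R$. Use $|\sin z/z|\le e^{|\operatorname{Im}z|}\min\{1,1/|z|\}$ in every factor. Each $j\le\sqrt{|z|}/2$ gains a factor $1/16$, so
$$|\kappa(z)|\le Ce^{4|\operatorname{Im}z|-\sqrt{|z|}}.$$
Choose $c_0$ so that $\int_{\mathbb R}\kappa=1$. By Cauchy's estimate, $|\kappa^{(j)}(t)|\le Ce^{-\sqrt{|t|}}$ for real $t$ and $j\le s$.

**Step 2: Smoothing.** In this step the constants do not depend on $\Gamma$. By (3.5), the lengths of adjacent cells differ by a factor of at most $9$. Hence, if $t\in I_b$, $t'\in I_{b'}$ and $|\rho(t)-\rho(t')|\ge\frac1{20}$, then
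$$\sqrt{|t-t'|}\ge c\sqrt\Gamma\,\big(\nu_b+\nu_{b'}+\sqrt{|b-b'|}\big).\tag{A1}$$
We convolve $\kappa$ with the functions
$$\bar S_\varepsilon=\gamma(a_\varepsilon),\qquad\bar u_\varepsilon=(-1)^{a_\varepsilon}(\rho-\varepsilon/4-a_\varepsilon),\qquad\bar w_+=\mathbf 1_{\{\delta_+<1/4\}},\qquad\bar w_-=1-\bar w_+.$$
Fix $t\in I_b$, and let $\beta_b$ denote any quantity bounded by $Ce^{-c\sqrt\Gamma\nu_b}$.

The function $\bar u_\varepsilon$ is $\Gamma^{-1}$-Lipschitz and satisfies $|\bar u_\varepsilon|=\delta_\varepsilon$, so $|\kappa*\bar u_\varepsilon-\bar u_\varepsilon|\le C/\Gamma$. Also $0\le\kappa*\bar w_\varepsilon\le1$. The derivative bounds in (i) follow from $\kappa^{(j)}\in L_1$.

If $\delta_\varepsilon(t)\ge0.3$, then $\bar w_\varepsilon$ vanishes wherever $|\rho-\rho(t)|<\frac1{20}$. Thus $\kappa*\bar w_\varepsilon(t)\le\beta_b$, as needed for (ii).

Under the hypothesis of (iv), we have $(-1)^{a_\varepsilon(t)}\bar u_\varepsilon'\ge1/(9\Gamma\nu_b^2)$ almost everywhere on $\{|\rho-\rho(t)|<\frac1{10}\}$. Since $|\bar u_\varepsilon'|\le1$ almost everywhere,
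$$|(\kappa*\bar u_\varepsilon)'(t)|\ge\frac1{9\Gamma\nu_b^2}-\beta_b.$$

The staircase $\bar S_\varepsilon$ has one jump in each $I_{b'}$, at $\rho=b'-\frac12+\frac\varepsilon4$. Its size is $\gamma(b')-\gamma(b'-1)\le3^{d\nu_{b'}}$. Estimate (A1) applies to every jump with $b'\ne b$, and also to $b'=b$ if $\delta_\varepsilon(t)\le0.4$. For large $\Gamma$, these jumps contribute at most
$$C\sum_{b'}3^{d\nu_{b'}}e^{-c\sqrt\Gamma(\nu_b+\nu_{b'}+\sqrt{|b-b'|})}\le\beta_b$$
to $\kappa*\bar S_\varepsilon-\bar S_\varepsilon$ and its first $s$ derivatives at $t$. In every case, the jump in $I_b$ contributes at most $3^{d\nu_b}$ to the value.

Now fix $\Gamma$ large. The convolutions then satisfy (i)–(iv). Since $\nu_b\le\log_2(2n)$, every inequality holds with a margin of at least $n^{-C'}$, where $C'=C'(d,s)$.

**Step 3: Truncation.** The functions convolved are bounded by $n^C$, so the convolutions are entire and bounded by $n^Ce^{4|z|}$. Let $R=t_n+1\le Cn$. Cauchy's estimate on $|z|=2R$ shows that their Taylor polynomials of degree $L$ have error at most $n^Ce^{8R}2^{-L}$ on $|z|\le R$. Up to a constant, the same bound holds for the first $s$ derivatives on $[0,t_n]$. Taking $L$ to be a large multiple of $n$ makes these errors smaller than the margin. Truncation preserves the identity $w_++w_-=1$. ∎

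## Appendix B. Proof of Theorem 3

As in the proof of Theorem 1, add a small multiple of $x^{2p}$ to each polynomial and rescale the outer functions. We may then assume that each univariate inner function has the form
$$\widehat L=\min\{\max\{L^\sharp,0\},\beta\},\qquad L^\sharp=\frac{x^{2p}}{2p}+L,\qquad\deg L\le p,\quad\beta>0.$$
The subsets $X_0=\{L^\sharp\le0\}$ and $X_1=\{L^\sharp\ge\beta\}$ of $[0,1]$ are each a union of $2p+1$ nonoverlapping intervals, some possibly degenerate or empty. Let $\theta$ list their endpoints, with equal endpoints for an empty interval, together with the coefficients of $L$. This gives at most $Cp$ parameters.

For $t\ne0$, put $\mu_a=\int_0^1x^ae^{t\widehat L}dx$. For $a>2p$, let $V=x^{a-2p}(1-x)$. The derivative of $\widehat L$ equals $(L^\sharp)'$ off $X_0\cup X_1$ and vanishes almost everywhere on that set. So the identity $\int_0^1(Ve^{t\widehat L})'dx=0$ gives
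$$\mu_a=\mu_{a-1}+\int_0^1\big(t^{-1}V'+VL'\big)e^{t\widehat L}dx-\int_{X_0}V(L^\sharp)'dx-e^{t\beta}\int_{X_1}V(L^\sharp)'dx.$$
The last two integrals are polynomials of degree at most $a+2$ in $\theta$. By induction, $\mu_a$ is a combination of $\mu_0,\dots,\mu_{2p},1,e^{t\beta}$. Its coefficients are polynomials of degree at most $a/p$ in $t^{-1}$ and at most $a+2$ in $\theta$.

The moments of $\exp(t\sum_i\widehat L_i(x_i))$ are products of these univariate moments. Expand them in powers of $t^{-1}$ and use the density of exponentials, as in Lemma 3. The moments of any channel up to degree $dkp$ then lie in the span of $(2p+3)^d(dk+1)$ vectors. The entries of these vectors are polynomials of degree at most $k'=dkp+2d$ in at most $Cp$ parameters.

In Step 2 of the proof of Theorem 1, with $\ell=1$, we now have $R\le Cmp^{d-1}N$, $K\le Cmp$ and $k'\le CN$. Since $d\ge2$, it follows that $R+Kk'\le Cmp^{d-1}N$. This replaces (3.4), and the rest of that proof is unchanged. The last assertion follows from $\mathcal K^\sigma_{p,n}\subset\widetilde{\mathcal A}_{p,2d+1}$. ∎
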